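# DESCENT METHODS FOR COMPOSITE NONDIFFERENTIABLE OPTIMIZATION: THE EXACT TOLERANCE FOR AVOIDING STRICT SADDLES

Claude

*Autonomous unpublished manuscript*

Burke proved that his Armijo descent method for $F=h\circ f$, with $h$ convex, has stationary accumulation points. We strengthen this to a second-order statement when $f$ is $C^2$ and the casting function has a continuous positive definite Hessian near the origin. Each direction is drawn uniformly from those that solve the convex subproblem to a given tolerance. For a constant positive relative tolerance and every nonstationary initial point, almost surely no accumulation point is a strict saddle satisfying transversality and strict complementarity. If the second derivatives of the data are Lipschitz, the tolerance may vanish, provided the permitted error is of larger order than the square of the predicted decrease. Within a natural monotone class of tolerances, this condition is also necessary, for all values of the line search parameters.

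*Key words:* Composite Optimization, Armijo Stepsize, Casting Functions, Strict Saddles, Inexact Directions.

## 1. Introduction

This paper concerns the accumulation points of line search methods for minimizing

$$F=h\circ f,\tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ is smooth. Burke [2] linearizes $f$, adds a convex *casting function*, solves the resulting subproblem to a relative accuracy, and backtracks. His central result [2, Theorem 5.3] is that, under boundedness and continuity hypotheses, accumulation points are stationary. Burke and Engle [3] allow extended values and other stepsize rules. Pauwels [14] proves convergence of bounded sequences for a related method with definable data. None of these results excludes saddle points.

Fixed-step gradient methods avoid strict saddles from almost every initial point [10]. Davis and Drusvyatskiy [6] extend this to proximal methods at *active* strict saddles. For (1.1) they obtain local escape, with a fixed proximal parameter and damping. A line search makes the iteration map discontinuous, and Muşat and Boumal [13] deal with this, for smooth objectives, by modifying the Armijo rule near stationary points. Another line of work, going back to Pemantle [15], uses randomness in the iteration. It includes randomized coordinate descent [4] and nonsmooth methods [1, 5, 7, 16], all with prescribed stepsizes.

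We leave Burke's line search unchanged and use only the freedom that his method allows in the choice of direction. Let $\delta^2$ be the decrease predicted by the subproblem. We permit an error $\varepsilon(\delta)^2\delta^2$, where $\varepsilon(t)$ is nondecreasing and $\varepsilon(t)/t$ is nonincreasing, and draw the direction uniformly from the resulting convex set. Under the smoothness and boundedness assumptions (2.2), we prove the following.

- From every nonstationary initial point, almost surely no accumulation point is a strict saddle in the sense of Definition 3.1. This holds for constant $\varepsilon>0$, and for $\varepsilon(t)/t\to\infty$ as $t\downarrow0$ when second derivatives are Lipschitz. The saddles may be nonisolated and their Hessians singular (Theorem 5.1).
- If $\varepsilon(t)/t$ is bounded, then for any line search parameters there is a cubic exact penalty problem on which every run from an open set converges to a strict saddle. This includes exact directions, so random initialization is no substitute (Theorem 6.2.1).
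- For semialgebraic $h$, Lipschitz second derivatives, quadratic casting functions and $\varepsilon(t)/t\to\infty$, almost every linear perturbation of the problem has the following property: bounded runs from nonstationary points converge almost surely to strict local minimizers (Corollary 5.3).

The stronger conclusion needs more smoothness than [2] assumes. Our casting functions include continuous variable metrics, with or without a trust region, but not a trust region alone.

Section 2 describes the algorithm. Section 3 analyzes the subproblem near a saddle, and Section 4 gives two growth estimates. The main theorem is proved in Section 5, and Section 6 shows that it is sharp.

We use the following notation.

- $|\cdot|$ is the Euclidean norm, and $B^\dagger$ is the pseudoinverse of $B$.
- $x$ is *stationary* if $0\in\partial F(x)=f'(x)^{\mathrm T}\partial h(f(x))$.
- $C$ is a positive constant that may change from line to line, and $a\asymp b$ means $b/C\le a\le Cb$.
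- A *modulus* is a continuous concave nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. A map $\Psi$ *has modulus* $\omega$ if locally $|\Psi(p)-\Psi(q)|\le C\omega(|p-q|)$.

## 2. The model algorithm

As in [2], a casting function is closed, convex, coercive and finite near the origin, where it attains the minimum value $0$. Given casting functions $\rho(\cdot,x)$, put

$$\phi(d;x):=h(f(x)+f'(x)d)+\rho(d,x),\qquad \delta(x)^2:=F(x)-\inf_d\phi(d;x),\tag{2.1}$$

with $\delta\ge0$, and let $S(x):=\{d:\phi(d;x)\le F(x)\}$. Thus $-\delta(x)^2$ is the number $\Delta_1(x,\rho)$ of [2].

**(2.2)** We assume throughout:

(a) $h$ is finite and convex, and $f$ is $C^2$.

(b) $\rho$ is Borel measurable. Near each point $(0,\bar x)$, the Hessian $\nabla_d^2\rho$ exists, is jointly continuous, and is positive definite.

(c) The sets $S(x)$ are uniformly bounded on compact subsets of $\{F\le F(x_0)\}$.

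For example, (b) and (c) hold for $\rho(d,x)=\frac12d^{\mathrm T}H(x)d$ with $H$ continuous and positive definite. By Taylor's formula, (b) makes $\rho$ jointly continuous near $(0,\bar x)$. By [2, Theorem 3.6], $\delta(x)=0$ exactly when $x$ is stationary.

Fix $c,\gamma\in(0,1)$ and $r\in(0,1]$.

**2.3 Definition.** A *tolerance* is a nondecreasing function $\varepsilon:[0,\infty)\to[0,\sqrt{1-r}\,]$ with $\varepsilon(0)=0$ such that $\varepsilon(t)/t$ is nonincreasing for $t>0$.

A tolerance is either identically zero or positive on $(0,\infty)$. It satisfies $\varepsilon(Lt)\le L\varepsilon(t)$ for $L\ge1$, as does every modulus. Define

$$D(x):=\{d:\ \phi(d;x)\le\inf\phi(\cdot\,;x)+\varepsilon(\delta(x))^2\delta(x)^2\}.\tag{2.4}$$

This is a subset of Burke's direction set $D_1(x,\rho,r)$. A *run* is a sequence $x_{i+1}=x_i+\lambda_id_i$ with $d_i\in D(x_i)$ and

$$\lambda_i:=\max\{\gamma^k:\ F(x_i+\gamma^kd_i)-F(x_i)\le c\gamma^k\Delta_i,\ k=0,1,\dots\},\tag{2.5}$$

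where

$$h(f(x_i)+f'(x_i)d_i)-F(x_i)\le\Delta_i\le-r\delta(x_i)^2.\tag{2.6}$$

The choice $\Delta_i=-r\delta(x_i)^2$ is always admissible, and gives the case $k=1$ of [2, Theorem 5.3]. At a stationary point $D(x)=\{0\}$, so a run that reaches such a point stays there.

If $\varepsilon\not\equiv0$ and $x_i$ is not stationary, then $D(x_i)$ is compact and convex with nonempty interior. A *random run* is one in which $d_i$, given the past, is uniformly distributed on $D(x_i)$, and $\Delta_i$ is chosen measurably from the past and $d_i$.

For $x$ and $d$ in bounded sets and $0\le\lambda\le1$, convexity and local Lipschitz continuity of $h$ give

$$F(x+\lambda d)-F(x)\le\lambda\,[h(f(x)+f'(x)d)-F(x)]+C\lambda^2|d|^2.\tag{2.7}$$

Hence the test in (2.5) accepts $\lambda$ whenever $C\lambda|d_i|^2\le(1-c)r\delta(x_i)^2$. This yields Burke's conclusion under our hypotheses.

**2.8 Theorem.** *Every accumulation point of every run is stationary.*

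**Proof.** Let $x^*$ be a nonstationary accumulation point. Then $F(x_i)\downarrow F(x^*)$. There are arbitrarily small $d$ with $\phi(d;x^*)<F(x^*)$, so by continuity $\delta$ is bounded away from zero near $x^*$. By (2.2c) and (2.7), so are the stepsizes. Each visit near $x^*$ therefore lowers $F$ by a fixed amount, a contradiction. □

## 3. Strict saddles

The next definition is modeled on the active manifolds of Lewis [11] and the strict saddles of [6].

**3.1 Definition.** A point $x^*$ is *regular* if there are $C^2$ maps $\tilde h$ and $G$, defined near $f(x^*)$ with values in $\mathbb R$ and $\mathbb R^p$ ($p\ge0$), such that

(1) $G(f(x^*))=0$, and $h(z)-\tilde h(z)\asymp|G(z)|$ near $f(x^*)$;

(2) $(G\circ f)'(x^*)$ is onto;

(3) $(\tilde h\circ f)'(x^*)=0$.

The *reduced Hessian* is the restriction of $(\tilde h\circ f)''(x^*)$ to $\ker(G\circ f)'(x^*)$. If it has a negative eigenvalue, $x^*$ is a *strict saddle*. We say that $x^*$ *has modulus* $\omega$ if $f''$, $\tilde h''$, $G''$ and $\nabla_d^2\rho$ have modulus $\omega$ near the corresponding points.

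**Remark.** A regular point is stationary, since $F\ge\tilde h\circ f$ with equality at $x^*$. It always has some modulus. If $h$ is $C^2$, every stationary point is regular with $p=0$. For the $l_1$ exact penalty function, a stationary point is regular if the active gradients are linearly independent and their multipliers lie in the interiors of their admissible intervals.

Fix a regular point $x^*$ with modulus $\omega$. Choose a linear map $T:\mathbb R^n\to\mathbb R^{n-p}$ such that $x\mapsto(Tx,G(f(x)))$ is a local diffeomorphism at $x^*$. Let $\pi(x)$ be the point of $M:=\{G\circ f=0\}$ with $T\pi(x)=Tx$. Then $F(\pi(x))=\ell(Tx)$ for a $C^2$ function $\ell$ whose Hessian has modulus $\omega$. Put

$$g(x):=\nabla\ell(Tx),\qquad B(x):=\nabla^2\ell(Tx),\qquad N(x):=F(x)-F(\pi(x)).$$

By (3), $g(x^*)=0$ and $B_*:=B(x^*)$ is congruent to the reduced Hessian. By (1)–(3),

$$N(x)\asymp|G(f(x))|\asymp|x-\pi(x)|.\tag{3.2}$$

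From now on $x_+=x+\lambda d$ denotes any successor of $x$ in a run, and we often omit the argument $x$. All estimates are uniform for $x$ near $x^*$.

**3.3 Lemma.** *For $x$ near $x^*$, the function $\phi(\cdot\,;x)$ has a unique minimizer $\sigma(x)$, and $\delta(x)\to0$ as $x\to x^*$. For a suitable $T$ there is a matrix function $W$ with modulus $\omega$ and $W(x^*)=I$ such that:*

(a) *$\delta^2\asymp N+|g|^2$ and $|\sigma|\le C\delta$.*

(b) *$T\sigma=-W^{-1}g+O(\omega(\delta)\delta)$.*

(c) *$|d-\sigma|\le C\varepsilon(\delta)\delta$ on $D(x)$, and $TD(x)$ contains a ball of radius $\varepsilon(\delta)\delta/C$.*

(d) *$\lambda\ge\lambda_*$ and $F(x_+)\le F(x)-\kappa\delta^2$, for constants $\lambda_*,\kappa>0$.*

**Proof.** On a fixed ball about the origin, $\phi(\cdot\,;x)$ is strongly convex, uniformly in $x$. The function $\phi(\cdot\,;x^*)$ is minimized at $0$, so it exceeds $F(x^*)$ on every small sphere. Continuity and convexity show that $S(x)$ shrinks to $\{0\}$ as $x\to x^*$. Hence $\sigma$ is unique, $\delta\to0$, and

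$$|d-\sigma|^2\le C\,[\phi(d;x)-\phi(\sigma;x)]\qquad(d\in S(x)).$$

This gives $|\sigma|\le C\delta$ and the first part of (c). Then $|d|\le C\delta$ on $D(x)$, and (d) follows from (2.7).

For small $\tau$, let $d(x,\tau)$ be the small solution of

$$Td=\tau,\qquad G(f(x)+f'(x)d)=0.$$

By the implicit function theorem, it is a $C^2$ function of $(f(x),f'(x),\tau)$ whose second derivatives have modulus $\omega$. Put

$$\Phi(x,\tau):=\phi(d(x,\tau);x)=\tilde h\big(f(x)+f'(x)d(x,\tau)\big)+\rho(d(x,\tau),x).$$

Then $\nabla_\tau^2\Phi$ has modulus $\omega$ in $(x,\tau)$. Let $W(x):=\nabla_\tau^2\Phi(x,0)$. Strong convexity gives $\Phi(x^*,\tau)-\Phi(x^*,0)\ge|\tau|^2/C$, so $W(x^*)$ is positive definite. Replacing $T$ by $W(x^*)^{1/2}T$ makes $W(x^*)=I$.

The gradient of $d\mapsto\tilde h(f(x)+f'(x)d)+\rho(d,x)$ tends to zero as $(x,d)\to(x^*,0)$. Conditions (1) and (2) therefore give

$$\phi(d;x)-\Phi(x,Td)\asymp|d-d(x,Td)|.\tag{3.4}$$

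It follows that $\sigma=d(x,T\sigma)$ and that $T\sigma$ minimizes $\Phi(x,\cdot)$. Since $\Phi(x,\tau)-\Phi(x,T\sigma)\le C|\tau-T\sigma|^2$, the second part of (c) follows.

If $x\in M$, then $d(x,0)=0$, and $\partial_\tau d(x,0)$ is the derivative of the parametrization of $M$ by $T$. Thus $\nabla_\tau\Phi(x,0)=g(x)$ on $M$. For general $x$ we have $|d(x,0)|\asymp N$. In $\nabla_\tau\Phi(x,0)$, the term coming from $\tilde h$ is Lipschitz in $x$, and the term coming from $\rho$ is $O(|d(x,0)|)$. Comparison with $\pi(x)$ gives

$$\nabla_\tau\Phi(x,0)=g+O(N).$$

Taking $d=0$ in (3.4), we obtain

$$\delta^2=[F(x)-\Phi(x,0)]+[\Phi(x,0)-\Phi(x,T\sigma)]\asymp N+|g+O(N)|^2\asymp N+|g|^2.$$

This proves (a). Finally,

$$0=\nabla_\tau\Phi(x,T\sigma)=g+O(\delta^2)+WT\sigma+O(\omega(\delta)\delta),$$

which is (b) because $\delta\le C\omega(\delta)$. □

## 4. Search directions

Write $\delta_i:=\delta(x_i)$. The line search does not make $\delta_i$ monotone, and large values of $\delta_i$ mean large perturbations of the directions. Our first lemma shows that $\delta_i$ can grow only at an arbitrarily slow exponential rate unless $F$ drops by a fixed amount. It holds for every run. The proof uses an indefinite Lyapunov function, as in Chetaev's instability theorem.

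**4.1 Lemma.** *Let $x^*$ be regular and $q>1$. There are a ball $U$ about $x^*$ and constants $\beta>0$, $L\ge1$ with the following property. If $F(x_j)-F(x_{j+1})<\beta$ for all $j\ge i$, and $x_i,\dots,x_{i+k}\in U$, then*

$$\delta_{i+k}\le Lq^k\delta_i.$$

**Proof.** Take $i=0$. Let $U_R$ be the ball of radius $R$ about $x^*$. For $x\in U_R$, put $\tau:=T(x_+-x)=O(\delta)$. Then

$$g(x_+)=g+B_*\tau+O(\vartheta\delta),\qquad \ell(Tx_+)-\ell(Tx)=\langle g,\tau\rangle+\tfrac12\langle\tau,B_*\tau\rangle+O(\vartheta\delta^2),$$

where $\vartheta\to0$ as $R\to0$. Let $\Pi$ be the orthogonal projector onto $\ker B_*$, and define

$$V:=N+\tfrac12\langle g,B_*^\dagger g\rangle+K|\Pi g|^2.$$

The two expansions give

$$V(x_+)-V(x)=F(x_+)-F(x)-\langle\Pi g,\tau\rangle+O((1+K)\vartheta\delta^2).$$

By Lemma 3.3 there are constants $C_1,C_2$, independent of $K$, such that

$$V(x_+)-V(x)\le-\tfrac12\kappa\delta^2+C_1|\Pi g|^2,\qquad V\ge K|\Pi g|^2-C_2\delta^2,\tag{4.2}$$

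provided $R$ is small in terms of $K$. Fix $K:=4C_1C_2/\kappa$. Then $V\le C\delta^2$, and

$$V(x)<0\ \Longrightarrow\ -V(x)\le C_2\delta^2\ \text{ and }\ V(x_+)\le V(x)-\tfrac14\kappa\delta^2.\tag{4.3}$$

We claim that, for small $\beta$, no iterate $x_j\in U_{R/2}$ has $V(x_j)<0$. Otherwise, by (4.3), $v_k:=-V(x_k)$ grows geometrically for $k\ge j$ while the run stays in $U_R$. So the run leaves $U_R$, say for the first time at $x_{l+1}$. For $j\le k\le l$, (4.3) also gives $\sqrt{v_{k+1}}-\sqrt{v_k}\ge\delta_k/C$. Hence

$$R/2\le|x_{l+1}-x_j|\le C\sum_{k=j}^l\delta_k\le C(\sqrt{v_l}+\delta_l)\le C\delta_l.$$

But $\kappa\delta_l^2<\beta$, which is impossible for small $\beta$. This proves the claim.

Decrease $\beta$ so that steps from $U_R$ are shorter than $R/4$, and let $U:=U_{R/4}$. If $x_0,\dots,x_k\in U$, then $V(x_{k+1})\ge0$. Summing (4.2) gives

$$\tfrac12\kappa\delta_k^2\le C\delta_0^2+C_1\sum_{j=0}^k|\Pi g(x_j)|^2,\qquad\text{where}\quad |\Pi g(x_j)|\le C\Big(\delta_0+\vartheta\sum_{l<j}\delta_l\Big).$$

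Suppose that $\delta_l\le Lq^l\delta_0$ for $l<k$, and that $\vartheta L\le q-1$. Then $|\Pi g(x_j)|\le2Cq^j\delta_0$ for $j\le k$. Thus $\delta_k\le C_3q^k\delta_0$, where $C_3$ depends on $q$ but not on $L$ or $R$. Choosing first $L:=\max(1,C_3)$, then $R$, and then $\beta$, completes the induction. □

At a strict saddle, one component of $g$ grows at a definite rate, whichever stepsize is selected.

**4.4 Lemma.** *Let $x^*$ be a strict saddle with modulus $\omega$. There are $q>1$ and a vector function $\psi$ near $x^*$ such that $|\psi|\le C\delta$ and*

$$|\psi(x_+)|\ge q^3|\psi(x)|-C|d-\sigma|-C\omega(\delta)\delta.\tag{4.5}$$

*If $\omega(t)=o(\varepsilon(t))$ as $t\downarrow0$, there is also $\theta>0$ such that, for nonstationary $x$ near $x^*$ and $d$ uniform on $D(x)$,*

$$\mathbb P\{|\psi(x_+)|\ge\theta\varepsilon(\delta)\delta\}\ge\tfrac12.\tag{4.6}$$

**Proof.** The matrix $A(x):=B(x)W(x)^{-1}$ has modulus $\omega$ and equals $B_*$ at $x^*$. Let $P(x)$ be its spectral projector for the eigenvalues near the negative eigenvalues of $B_*$. Then $P$ has modulus $\omega$ and commutes with $A$. Put $\psi:=Pg$.

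We have $g(x_+)=g+\lambda BTd+O(\omega(\delta)\delta)$, so Lemma 3.3(b) gives

$$\psi(x_+)=(I-\lambda A)\psi+\lambda PBT(d-\sigma)+O(\omega(\delta)\delta).\tag{4.7}$$

By continuity there is $\mu>0$ such that $\langle y,A(x)y\rangle\le-\mu|y|^2$ on the range of $P(x)$. This proves (4.5) with $q^3:=1+\lambda_*\mu$.

Let $e$ be a unit eigenvector of $B_*$ with negative eigenvalue. For each of the finitely many $\lambda=\gamma^k\ge\lambda_*$, consider the affine function

$$d\mapsto\langle e,(I-\lambda A)\psi+\lambda PBT(d-\sigma)\rangle.$$

By Lemma 3.3(c), its range on $D(x)$ has length at least $\varepsilon(\delta)\delta/C$.

If an affine function has range of length $w$ on a convex body in $\mathbb R^n$, its density under the uniform law is at most $n/w$. Indeed, the body contains the double cone spanned by any level section and by a minimizer and a maximizer of the function.

Consequently, the probability that one of our functions has absolute value below $2\theta\varepsilon(\delta)\delta$ is at most $C\theta$. Choose $\theta$ so that this is at most $\frac12$. Near $x^*$ the remainder in (4.7) is at most $\theta\varepsilon(\delta)\delta$, and (4.6) follows. □

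## 5. Convergence

We can now prove the main result. The plan of combining a favorable perturbation with a uniformly positive chance of escape goes back to Pemantle [15]. The covering argument for nonisolated saddles is standard; see [10].

**5.1 Theorem.** *Assume (2.2), let $\varepsilon\not\equiv0$ be a tolerance, and let $x_0$ be nonstationary. Every accumulation point of a random run is stationary. With probability one, none is a strict saddle having a modulus $\omega$ with $\omega(t)=o(\varepsilon(t))$ as $t\downarrow0$. In particular, with probability one:*

(i) *if $\varepsilon$ is constant on $(0,\infty)$, no accumulation point is a strict saddle;*

(ii) *if $\varepsilon(t)/t\to\infty$ as $t\downarrow0$, no accumulation point is a strict saddle with modulus $\omega(t)=t$.*

**Proof.** The first statement is Theorem 2.8. Let $x^*$ be a strict saddle with modulus $\omega=o(\varepsilon)$. Take $q$, $\psi$, $\theta$ from Lemma 4.4, and then $U$, $\beta$, $L$ from Lemma 4.1. Shrink $U$ so that all the local estimates hold on it. Let $U'\subset U$ be a smaller concentric ball on which $F$ varies by less than $\beta$, and put

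$$E:=\{x_i\in U'\text{ for infinitely many }i\}.$$

We shall show that $\mathbb P(E)=0$ if $U'$ is small enough. This suffices, because countably many such balls cover all the saddles in question.

*Step 1.* Condition on the run up to a nonstationary iterate in $U'$, and renumber this iterate as $x_0$. Put $\varepsilon_0:=\varepsilon(\delta_0)$. For $\chi\in(0,1)$ and an integer $J$, let $E'$ be the event that $|\psi(x_1)|\ge\theta\varepsilon_0\delta_0$ and

$$d_j\in\sigma(x_j)+\chi\,[D(x_j)-\sigma(x_j)]\qquad\text{whenever }1\le j\le J\text{ and }x_j\in U.$$

By (4.6) and the convexity of $D(x_j)$, this event has conditional probability at least $p_*:=\frac12\chi^{nJ}$.

*Step 2.* We show that $E\cap E'$ is empty for suitable $\chi$, $J$ and $U'$. Suppose both events occur. The run returns to $U'$ infinitely often, so every later decrease of $F$ is less than $\beta$.

Let $k\ge1$ and suppose that $x_0,\dots,x_k\in U$. For $j\le k$, Lemma 4.1 gives

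$$\delta_j\le Lq^j\delta_0,\qquad \varepsilon(\delta_j)\delta_j\le L^2q^{2j}\varepsilon_0\delta_0,\qquad\omega(\delta_j)\delta_j\le L^2q^{2j}\omega(\delta_0)\delta_0.$$

Iterating (4.5) and using Lemma 3.3(c), we find

$$\begin{aligned}q^{-3(k-1)}|\psi(x_k)|&\ge|\psi(x_1)|-C\sum_{j=1}^{k-1}q^{-3j}\big(|d_j-\sigma(x_j)|+\omega(\delta_j)\delta_j\big)\\&\ge\varepsilon_0\delta_0\Big[\theta-C\Big(\chi+q^{-J}+\frac{\omega(\delta_0)}{\varepsilon_0}\Big)\Big].\end{aligned}$$

Choose $\chi$, $J$ and $U'$ so that the bracket is at least $\theta/2$. Since $|\psi(x_k)|\le CLq^k\delta_0$, we obtain

$$q^{2k}\le C/\varepsilon_0.\tag{5.2}$$

This also holds for $k=0$. As $\varepsilon_0\ge\varepsilon(1)\delta_0$ for $\delta_0\le1$, it follows that

$$|x_{k+1}-x_0|\le C\sum_{j=0}^k\delta_j\le Cq^k\delta_0\le C\delta_0/\sqrt{\varepsilon_0}\le C\sqrt{\delta_0}.$$

The constants do not depend on $k$ or $U'$, so $x_{k+1}\in U$ if $U'$ is small enough. By induction, (5.2) then holds for every $k$, which is absurd.

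*Step 3.* Return to the original numbering, and let $\mathcal F_i$ be the history up to $x_i$. We have proved that $\mathbb P(E\mid\mathcal F_i)\le1-p_*$ whenever $x_i$ is a nonstationary point of $U'$.

By Lemma 3.3(a), the stationary points in $U'$ lie in $\{\langle e,g\rangle=0\}$, with $e$ as in the proof of Lemma 4.4. Since $B_*e\ne0$, this set is a $C^1$ hypersurface near $x^*$, and so has measure zero. Given a nonstationary $x_i$, the law of $x_{i+1}$ is absolutely continuous, because there are only countably many stepsizes. Hence, almost surely, no iterate is a stationary point of $U'$.

Thus, almost surely on $E$, we have $\mathbb P(E\mid\mathcal F_i)\le1-p_*$ infinitely often. Lévy's zero–one law says that $\mathbb P(E\mid\mathcal F_i)\to1$ almost surely on $E$. Therefore $\mathbb P(E)=0$. □

Regularity is a generic property. This observation, and the use of Sard's theorem below, are due to Drusvyatskiy, Ioffe and Lewis [9]. We include the argument in order to verify Definition 3.1 as stated.

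**5.3 Corollary.** *Let $h$ be convex and semialgebraic, and let $f''$ be locally Lipschitz. Let $\rho(d,x)=\frac12d^{\mathrm T}H(x)d$ with $H$ locally Lipschitz and positive definite, and let $\varepsilon(t)/t\to\infty$ as $t\downarrow0$. For almost every $(v,w)\in\mathbb R^n\times\mathbb R^m$, the following holds for*

$$F_{v,w}(x):=h(f(x)+w)-\langle v,x\rangle.$$

*From every nonstationary initial point, almost surely a random run either satisfies $|x_i|\to\infty$ or converges to a strict local minimizer.*

**Proof.** We write $F_{v,w}$ in the form (1.1), with outer function $(z,s)\mapsto h(z)+s$ and inner map $x\mapsto(f(x)+w,-\langle v,x\rangle)$.

By cell decomposition [8], $\mathbb R^m$ is a finite union of semialgebraic $C^3$ manifolds $\mathcal M$ on each of which $h$ is $C^3$. For each of them, the set

$$\Lambda:=\{(z,y):z\in\mathcal M,\ y-\nabla_{\mathcal M}h(z)\text{ is normal to }\mathcal M\text{ at }z\}$$

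is a semialgebraic $C^2$ manifold of dimension $m$. It contains $\Gamma:=\{(z,y):z\in\mathcal M,\ y\in\partial h(z)\}$. The set $\Gamma_0$ of points of $\Gamma$ that are not interior to $\Gamma$ in $\Lambda$ is semialgebraic of dimension less than $m$.

The map

$$\Xi:\mathbb R^n\times\Lambda\to\mathbb R^{n+m},\qquad\Xi(x,z,y):=(f'(x)^{\mathrm T}y,\ z-f(x)),$$

is $C^1$ between manifolds of equal dimension. By Sard's theorem, almost every $(v,w)$ is, for every $\mathcal M$, a regular value outside the null set $\Xi(\mathbb R^n\times\Gamma_0)$. Fix such a pair.

Let $x^*$ be stationary. Then $\Xi(x^*,z^*,y^*)=(v,w)$ for some $\mathcal M$ and some $(z^*,y^*)\in\Gamma\setminus\Gamma_0$. Let $G=0$ be $C^3$ local defining equations for $\mathcal M$, and let $\tilde h$ be a $C^3$ extension of $h|_{\mathcal M}$ with $\nabla\tilde h(z^*)=y^*$. Then (3) holds.

Since $(z^*,y^*)$ is interior to $\Gamma$, there is $a>0$ such that $\nabla\tilde h(z)+y\in\partial h(z)$ for all $z\in\mathcal M$ near $z^*$ and all normal vectors $y$ with $|y|\le a$. For $z'$ near $z^*$, with nearest point $z$ in $\mathcal M$, the subgradient inequality gives

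$$h(z')-\tilde h(z')\ge a|z'-z|/2.$$

Together with Lipschitz continuity, this proves (1).

Put $J:=G'(z^*)f'(x^*)$, and let $\mathcal H$ be the Hessian of $\tilde h(f(\cdot)+w)$ at $x^*$. Parametrize $\Lambda$ by $y=\nabla\tilde h(z)+G'(z)^{\mathrm T}\zeta$. Injectivity of $\Xi'$ then says that

$$\mathcal H\dot x+J^{\mathrm T}\dot\zeta=0,\qquad J\dot x=0$$

has only the zero solution. So $J$ is onto and the reduced Hessian is nonsingular. Thus every stationary point is regular with modulus $t$.

By Theorem 5.1(ii), almost surely any accumulation point $x^*$ has a positive definite reduced Hessian. By (3.2) it is a strict local minimizer. The objective values decrease to the value at $x^*$, and steps taken near $x^*$ are arbitrarily short. Late iterates can therefore neither enter nor jump over a fixed small annulus about $x^*$. Hence $x_i\to x^*$. □

## 6. Examples

### 6.1. Regularity cannot be dropped

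The following example is in the spirit of [6, Section 1.1]. Let

$$h(z_1,z_2)=z_1+2\min(z_2,0)^2,\qquad f(x)=(-x^2,x),\qquad\rho=2d^2.$$

Then $F(x)=-x|x|$, and $S(x)=[0,|x|/2]$ for $x<0$. Every run from $x_0<0$ stays negative and converges to $0$, although $F$ decreases quadratically to the right of $0$.

### 6.2. The tolerance cannot be reduced

By Definition 2.3, either $\varepsilon(t)/t\to\infty$ as $t\downarrow0$, or $\varepsilon(t)/t$ is bounded. The next theorem therefore shows that the condition in Theorem 5.1(ii) is necessary as well as sufficient.

**6.2.1 Theorem.** *Let $c,\gamma\in(0,1)$ and $r\in(0,1]$, and let $\varepsilon$ be a tolerance with $\varepsilon(t)/t$ bounded; $\varepsilon\equiv0$ is allowed. Take*

$$h(z_1,z_2)=z_1+|z_2|,\qquad\rho=\tfrac12|d|^2,\qquad\Delta_i=-r\delta(x_i)^2.$$

*There is a cubic polynomial map $f:\mathbb R^4\to\mathbb R^2$ for which the origin is a strict saddle with nonsingular reduced Hessian, and every run from a certain nonempty open set converges to the origin.*

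In the construction, constraint curvature enters the Armijo test as in the Maratos effect [12]. The test thereby detects the unstable coordinate and corrects it, like the switch in a sliding mode controller [17].

**Proof.** The notation is local to this proof. Suppose $\varepsilon(\delta)\le K\delta$. Replacing $f$ by $\alpha^2f(\cdot/\alpha)$ rescales the runs and replaces $K$ by $\alpha K$. We may therefore take $K$ as small as we please after $f$ has been chosen.

*Step 1: the functions.* Put $\tau:=2-cr\in(1,2)$. For small $\eta>0$, define $\nu$ and $w>0$ by

$$\nu:=1+\gamma^{-1}-\eta,\qquad\nu^2w^2(\nu-\tau)=\tau-\eta,$$

and let $\nu_0,w_0$ be their values at $\eta=0$. The choice of $\nu$ gives

$$(1-\nu)(1-\gamma\nu)=(1-\eta)(1-\gamma\eta)=:\kappa.\tag{6.2.2}$$

Write $x=(t,s,u,y)$ and $a:=\eta t$. Let

$$\begin{aligned}f_1&:=\tfrac12\eta t^2+\tfrac12\nu s^2-\tfrac12\eta u^2+us^2+\eta(p_1as^2+p_2s^3),\\ f_2&:=Q-y,\qquad Q:=u\Big(t+\frac{\gamma s}{\nu_0w_0}\Big)+a\Big(\frac{M_1t^2}{3}+\frac{M_2s^2}{\nu_0^2w_0^2}\Big).\end{aligned}$$

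The constants $p_1,p_2,M_1,M_2$ will be chosen independently of $\eta$. With $\tilde h=z_1$ and $G=z_2$, the origin is a strict saddle with reduced Hessian $\operatorname{diag}(\eta,\nu,-\eta)$.

On $\{a>0\}$ use the coordinates $(a,X,Z,b)$ defined by

$$s=a(w+aX),\qquad u=a^2Z/\eta,\qquad f_2=a^3b.$$

The estimates below are uniform for bounded $(X,Z,b)$. Constants in $O(\eta)$ are independent of $\eta$, while those in $O(a^k)$ may depend on it. The symbol $o(1)$ refers to $a,K\to0$ with $\eta$ fixed.

*Step 2: one iteration.* Consider any point with $s=O(a)$, $u=a^2Z/\eta$ and $f_2=O(a^3)$. Let $\nabla$ denote the gradient in $(t,s,u)$. The optimality conditions of the subproblem give

$$\sigma=(-\nabla f_1-\mu\nabla Q,\ \mu),\qquad\mu=\frac{f_2-\langle\nabla Q,\nabla f_1\rangle}{1+|\nabla Q|^2}=O(a^3).$$

Moreover, $\delta^2=|f_2|+\frac12|\nabla f_1|^2+O(a^6)$. With $e:=f_2+f_2'd$, we have

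$$\phi(d;x)-\phi(\sigma;x)=\tfrac12|d-\sigma|^2+|e|-\mu e.$$

Every $d\in D(x)$ therefore satisfies

$$(d_t,d_s,d_u)=-\nabla f_1+a^2o(1),\qquad e=O(a^4).\tag{6.2.3}$$

Suppose that $s/a=\zeta w+O(\eta)+o(1)$ for a fixed $\zeta$. Expanding $Q$ gives

$$f_2(x+\lambda d)=(1-\lambda)f_2(x)+\lambda^2a^3\,[R(\zeta)+O(\eta)+o(1)],\tag{6.2.4}$$

where

$$R(\zeta):=-(1+\gamma\zeta)(Z-w_0^2\zeta^2)+M_1+M_2\zeta^2.$$

Also,

$$F(x+\lambda d)-F(x)+cr\lambda\delta^2=\tfrac12\lambda a^2\big[\lambda\eta-\tau+(\lambda\nu-\tau)\nu^2(s/a)^2+o(1)\big].$$

For small $\eta$, $a$ and $K$, the step $\lambda$ is thus accepted if

$$(\lambda\nu_0-\tau)\zeta^2-(\nu_0-\tau)\tag{6.2.5}$$

is negative, and rejected if it is positive.

At $\zeta=1$, the step $\gamma$ is accepted, while the test for the step $1$ is decided at higher order. There are two cases.

- After a step $1$ we have $\zeta=-1/\gamma$. Here the step $1$ is rejected. The step $\gamma$ is accepted, since (6.2.5) equals $(1-\gamma^2)(1-\tau)/\gamma^2<0$.
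- After a step $\gamma$ we have $\zeta=-\gamma$, and the step $1$ is accepted.

So the next two stepsizes are either $(1,\gamma)$ or $(\gamma,1)$. We label these cases $v=1$ and $v=-1$. By (6.2.2), both return the run to $\zeta=1$.

*Step 3: two iterations.* Mark values after two steps with a hat, and put $\eta':=(1+\gamma)\eta$. For stepsizes $(\alpha,\alpha')$, (6.2.3) gives

$$\begin{aligned}\hat a&=\kappa a+a^2[O(\eta^3)+o(1)],\\ \hat s&=\kappa s-\eta a^2\big[\alpha(1-\alpha'\nu)(2p_1w+3p_2w^2)\\&\qquad\qquad+\alpha'\big(2p_1w(1-\alpha\eta)(1-\alpha\nu)+3p_2w^2(1-\alpha\nu)^2\big)\big]+a^2o(1),\\ \hat u&=(1+\eta)(1+\gamma\eta)u-a^2w^2\big[\alpha(1+\alpha'\eta)+\alpha'(1-\alpha\nu)^2\big]+a^2o(1).\end{aligned}$$

Now use $\kappa=1-\eta'+O(\eta^2)$, $1-\nu_0=-1/\gamma$ and $1-\gamma\nu_0=-\gamma$. With $k_1:=1/\gamma$ and $k_{-1}:=-1$, we obtain

$$\begin{aligned}\hat X&=X+\eta'\,[X+2p_1w_0-3p_2w_0^2(1-\gamma)k_v+O(\eta)+o(1)],\\ \hat Z&=Z+\eta'\,[3Z-w_0^2\gamma^{-v}+O(\eta)+o(1)].\end{aligned}\tag{6.2.6}$$

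By (6.2.4), up to an error $O(\eta)+o(1)$, the value of $\hat b$ is $(1-\gamma)R(1)+\gamma^2R(-1/\gamma)$ if $v=1$, and $R(-\gamma)$ if $v=-1$. These two expressions agree for all $Z$ if

$$\gamma M_1=(2+\gamma)M_2+(1-\gamma)(1+\gamma)^2w_0^2,$$

which we impose. The condition

$$|b-R(-\gamma)|\le\sqrt\eta\tag{6.2.7}$$

therefore holds again after two steps.

Define

$$Z_0:=w_0^2(\gamma^{-1}+\gamma)/6,\qquad Z_1:=w_0^2(\gamma^{-1}-\gamma)/4,\qquad Y_1:=(Z_0-Z)/Z_1.$$

Take $M_2$ so large that $R(1)\ge1$ and $R(-\gamma)\ge1$ whenever $|Y_1|\le1$.

*Step 4: the switch.* Assume $|Y_1|\le1$ and (6.2.7). Then $f_2(x)$ and $f_2(x+d)$ are positive. In the test for $\lambda=1$, the terms of order $a^2$ cancel by the choice of $w$, and

$$a^{-3}\,[F(x+d)-F(x)+cr\delta^2]=L_1X+R(1)-(1-cr)b+O(\eta)+o(1),$$

where $L_1:=\nu_0^2w_0(\nu_0-\tau)>0$. The function $R(1)-(1-cr)R(-\gamma)$ is affine in $Z$ with slope $-L_2$, where

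$$L_2:=(1+\gamma)\big(1-(1-cr)(1-\gamma)\big)>0.$$

Hence, for a suitable constant $X_0$ and with $Y_2:=L_1(X-X_0)/(L_2Z_1)$, the test quantity equals

$$L_2Z_1(Y_1+Y_2)+O(\sqrt\eta)+o(1).\tag{6.2.8}$$

Since $k_1\ne k_{-1}$, we can choose $p_1,p_2$ so that

$$X_0+2p_1w_0-3p_2w_0^2(1-\gamma)k_v=-vL_2Z_1/L_1\qquad(v=\pm1).$$

Up to $O(\eta)+o(1)$, (6.2.6) now reads

$$(\hat Y_1-Y_1)/\eta'=3Y_1+2v,\qquad(\hat Y_2-Y_2)/\eta'=Y_2-v.$$

*Step 5: the trap.* Put $\Sigma:=Y_1+Y_2$ and $\Theta:=Y_1+2Y_2$. Consider the region defined by (6.2.7) and

$$|\Sigma|\le\tfrac1{100},\qquad|\Theta|\le\tfrac1{10},\qquad0<a<a_0.$$

It has nonempty interior, and $|Y_1|=|2\Sigma-\Theta|\le1$ on it. Choose $\eta$ small, with $\eta'\le\frac1{300}$, and then $a_0$ and $K$ small. Throughout the region,

$$\hat\Sigma=\Sigma+\eta'(5\Sigma-2\Theta+v+e_1),\qquad\hat\Theta=\Theta+\eta'(4\Sigma-\Theta+e_2),\qquad|e_1|,|e_2|\le\tfrac1{100}.$$

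By (6.2.8), $v=-\operatorname{sign}\Sigma$ whenever $|\Sigma|\ge\frac1{200}$.

We have $|5\Sigma-2\Theta+e_1|\le0.26$. Thus $|\hat\Sigma|\le|\Sigma|$ when $|\Sigma|\ge\frac1{200}$. Otherwise $|\hat\Sigma|\le\frac1{200}+1.26\eta'\le\frac1{100}$. Moreover,

$$|\hat\Theta|\le\tfrac1{10}(1-\eta')+\tfrac1{20}\eta'\le\tfrac1{10},\qquad0<\hat a\le(1-\eta'/2)a.$$

The region is therefore invariant under two iterations, whichever admissible directions are chosen. Since $a\to0$, every run that starts in it converges to the origin. □
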